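\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\cip}[1]{\text{ip}^\times(#1)}
\newcommand{\crossEntropy}[1]{\text{H}_2^\times(#1)}

\begin{document}

\title{A direct proof of the error bound for\\ Multithreshold Entropy Linear Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Multithreshold Entropy Linear Classifier (MELC) chooses a projection of the data by an entropy criterion. Czarnecki proved that, for normalized data, the negative logarithm of the smallest error along a projection is at least half of R\'enyi's quadratic cross entropy of the projected classes. We obtain this theorem by integrating one pointwise bound, a tangent line to a parabola. The proof uses no lemma, quotes no integral inequality and does not assume square integrability. An explicit family of examples shows that the bound is sharp.
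\end{abstract}

\section{Introduction}
Classifiers are usually trained on a tractable objective in place of the misclassification rate, and this substitution is justified by an inequality between the two. For support vector machines the inequality is immediate: the hinge loss dominates the 0/1 loss at every point, and one only has to integrate.

For MELC, introduced by Czarnecki and Tabor~\cite{melc}, the corresponding inequality is the main theorem of Czarnecki~\cite[Theorem~1]{consistency}. If the projected class densities $p,q$ live on an interval of unit length, it reads
\begin{equation}
\label{eq:main}
\Big(\int \min\{p,q\}\,dx\Big)^2 \leq \int pq\,dx .
\end{equation}
The proof in~\cite{consistency}, the only published one known to us, starts from the Schwarz inequality and deduces a lemma comparing the $L^1$ and $L^2$ norms. It applies this lemma to $\min\{p,q\}$ and then bounds the minimum by the geometric mean. The last estimate also underlies the Bhattacharyya bound on the Bayes error~\cite{kailath,nielsen}. One could start from that bound instead, but the Schwarz or Jensen inequality would then be needed to pass from $\int\sqrt{pq}\,dx$ to $\int pq\,dx$.

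In this paper we show that MELC can be treated just like the hinge loss: the product $pq$ dominates an affine function of $\min\{p,q\}$ at every point, and integration gives~\eqref{eq:main}. Both ingredients are classical. The estimate $\min\{p,q\}^2\leq pq$ is the squared form of the one used in~\cite{consistency}. Integrating a tangent line taken at the mean is the textbook argument for Jensen's inequality~\cite[Theorem~3.3]{rudin}; see also~\cite[Chapter~1]{steele}. Our contribution is to combine them before integrating, which removes the lemma and the inequality it rests on. The original proof is already short, so the gain is one of economy and does not come from a new principle.

\section{Multithreshold Entropy Linear Classifier}
Let $f_-,f_+$ be the densities of two classes in $\mathbb{R}^d$. Fix a unit vector $v$ and write
$$
p=v^Tf_-, \qquad q=v^Tf_+
$$
for the densities of $v^Tx$ in the two classes. A multithreshold linear classifier cuts the real line into intervals and labels $x$ according to the interval containing $v^Tx$. The objective of non-regularized MELC is built from two quantities:
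\begin{itemize}
 \item the cross information potential
 $$\cip{p,q}=\int p(x)q(x)\,dx \in [0,\infty],$$
 \item R\'enyi's quadratic cross entropy, which is maximized over $v$,
 $$\crossEntropy{p,q}=-\ln \cip{p,q}.$$
\end{itemize}
We put $\ln 0=-\infty$ and $\ln\infty=\infty$. In practice $p$ and $q$ are kernel density estimates, but we only use the fact that they are non-negative and integrable.

\section{Non-regularized MELC error bound}
We first fix the error measure and the scale of the data, both as in~\cite{consistency}.

\begin{definition}[Smallest obtainable error]
The smallest obtainable error along $v$ is
$$
R=\mathcal{R}_\text{EAA}(v;f_-,f_+)=\int\min\{p(x),q(x)\}\,dx\in[0,1].
$$
\end{definition}

\noindent Indeed, for a rule answering $+1$ exactly when $v^Tx\in A$, the two class errors sum to $\int_A p\,dx+\int_{\mathbb{R}\setminus A}q\,dx\geq R$, with equality for $A=\{q>p\}$.\footnote{If the two errors are averaged, the optimum is $R/2$, and every upper bound on $R$ applies to it as well.} If the classes are not multithreshold linearly separable, then $R>0$.

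\begin{definition}[Normalized data]
The data are normalized along $v$ if $p$ and $q$ vanish outside a common interval $I$ of length $1$.
\end{definition}

\noindent In~\cite{consistency} this condition is imposed by rescaling in the first step of the proof. It has to be read as a part of the theorem.

\begin{observation}
Inequality~\eqref{eq:main} can fail for data which are not normalized.
\end{observation}
\begin{proof}
For $p=q$ uniform on $[0,L]$ with $L>1$, its left side is $1$ and its right side is $1/L$.
\end{proof}

We now come to the main theorem.

\begin{theorem}[Czarnecki~\cite{consistency}]
\label{th:main}
For data normalized along $v$, the negative logarithm of the smallest obtainable error is at least half of the cross entropy of the projections:
$$
-\ln \mathcal{R}_\text{EAA}(v;f_-,f_+)\geq \tfrac12\,\crossEntropy{v^Tf_-,v^Tf_+}.
$$
\end{theorem}
\begin{proof}
Let $m=\min\{p,q\}$, so that $\int_I m\,dx=R$. Since $p,q\geq m\geq0$ and $(m-R)^2\geq 0$, at every point we have
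\begin{equation}
\label{eq:tangent}
pq\;\geq\; m^2\;\geq\; 2Rm-R^2 .
\end{equation}
Integrating over $I$, which has length $1$, gives $\cip{p,q}\geq 2R^2-R^2=R^2$. Now apply $-\frac12\ln$ to both sides.
\end{proof}

The right side of~\eqref{eq:tangent} is always integrable on $I$, so $p$ and $q$ need not be square integrable. Non-separability, assumed in~\cite{consistency}, serves only to make $-\ln R$ finite.

Kernels with unbounded support, such as the Gaussian one, are handled in~\cite{consistency} by a footnote which lets the mass outside the unit interval tend to zero. The same line covers this case with an explicit remainder.

\begin{observation}
Let $p,q$ be any densities on $\mathbb{R}$, and suppose that one of them has mass at most $\varepsilon$ outside an interval $I$ of length $1$. Then $R\leq\sqrt{\cip{p,q}}+\varepsilon$.
\end{observation}
\begin{proof}
Put $r=\int_I m\,dx$, so that $R\leq r+\varepsilon$. Inequality~\eqref{eq:tangent} holds with $r$ in place of $R$, and integrating it over $I$ gives $\cip{p,q}\geq\int_I pq\,dx\geq r^2$.
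\end{proof}

\section{Examples}
This section is not needed for the proof. It uses one family of densities, for which both sides of~\eqref{eq:main} can be computed exactly, to show how much the theorem contains.

Take a measurable $g\geq0$ on $[0,1]$ with $\int_0^1 g\,dx\leq1$, and let $0<\delta<\frac12$. Put $r=\int_{2\delta}^1 g\,dx$ and
$$
p=g\,\mathbf{1}_{[2\delta,1]}+\tfrac{1-r}{\delta}\,\mathbf{1}_{[0,\delta)},
\qquad
q=g\,\mathbf{1}_{[2\delta,1]}+\tfrac{1-r}{\delta}\,\mathbf{1}_{[\delta,2\delta)} .
$$
These are probability densities on $[0,1]$. They agree on $[2\delta,1]$, and at every other point one of them vanishes. Hence
$$
R=\int_{2\delta}^1 g\,dx, \qquad \cip{p,q}=\int_{2\delta}^1 g^2\,dx .
$$

First, let $g$ be a constant $c\in(0,1)$. As $\delta\to0$ we have $R\to c$ and $\cip{p,q}\to c^2$, so both sides of Theorem~\ref{th:main} tend to $-\ln c>0$. The factor $\frac12$ therefore cannot be increased, and no positive constant can be added to the right side.

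Second, let $g$ be arbitrary. Applying Theorem~\ref{th:main} and letting $\delta\to0$ gives, by monotone convergence,
$$
\Big(\int_0^1 g\,dx\Big)^2\leq\int_0^1 g^2\,dx .
$$
By homogeneity this extends to every non-negative integrable $g$, and we recover Lemma~1 of~\cite{consistency}. So any proof of the theorem also yields that lemma. In our proof its whole cost is the remark that $(m-R)^2\geq0$.

\section{Conclusions}
The error bound for non-regularized MELC is the integral of the pointwise inequality $pq\geq 2R\min\{p,q\}-R^2$. This proves the main theorem of~\cite{consistency} with its sharp constant, for all densities on a unit interval, using only linearity and monotonicity of the integral.

\end{document}
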